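\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathrm{E}\,}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\RV}{RV}

\begin{document}

\title{\bf A Uniform Limit Theorem for Distance Correlation Coefficients in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the population distance correlation between random vectors in $\R^p$ and $\R^q$, each with independent and identically distributed coordinates, their joint distribution being arbitrary. Assuming only finite means, we prove that its square is approximately a weighted sum of a Pearson-type coefficient and a measure of dependence between the lengths of the two vectors. The error is at most an absolute constant times $\min(p,q)^{-1/4}$, and the exponent is sharp. We deduce that the high-dimensional limit theorem known for normal distributions extends to Lancaster distributions with finite variances exactly when the marginal tails are $o(x^{-3})$. As examples, we obtain the limits for the gamma, Poisson, and negative binomial distributions of Lancaster type and for distributions with regularly varying tails.
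\end{abstract}

\section{Introduction}

Distance covariance and distance correlation are due to Sz\'ekely, et al.~\cite{SR09,SRB}. Their behavior in high dimensions has been studied by Sz\'ekely and Rizzo~\cite{SR13}, for a $t$-test of independence; by Dueck, et al.~\cite{DEGR}, for normal populations; by Zhu, et al.~\cite{ZZYS}, who showed that the leading term is a sum of squared covariances; and by Gao, et al.~\cite{GFLS} and Han and Shen~\cite{HS}, who obtained expansions and central limit theorems. Away from the normal distribution, the population results in this literature expand the distance between two observations about a deterministic value, and they need moment or concentration assumptions to control the remainder.

We recall the definitions. Let $X\in\R^p$ and $Y\in\R^q$ be nonconstant random vectors with finite means. Throughout, a prime denotes an independent copy, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, and $\|F\|_2=(\E F^2)^{1/2}$. For an integrable function $F$ of $(X,X')$, put
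$$
\Pi F=F-\E(F\mid X)-\E(F\mid X')+\E F .
$$
On $L^2$, the map $\Pi$ is an orthogonal projection. The kernel $A_X=-\Pi\|X-X'\|$ is square-integrable, and the distance covariance and distance correlation satisfy
\begin{equation}\label{eq:def}
\V^2(X,Y)=\E A_XA_Y,\qquad \Rc^2(X,Y)=\frac{\E A_XA_Y}{\|A_X\|_2\|A_Y\|_2};
\end{equation}
see \cite{Janson,Lyons,SR09}. For jointly normal $X,Y\in\R^p$ with identity covariance matrices, Dueck, et al.~\cite[Section 4]{DEGR} proved that
\begin{equation}\label{eq:normal}
\frac{p\,\V^2(X,Y)}{\tr\Lambda}\to\frac12,\qquad \frac{p\,\Rc^2(X,Y)}{\tr\Lambda}\to1\qquad(p\to\infty),
\end{equation}
where $\tr\Lambda>0$ is the sum of the squared covariances between the coordinates of $X$ and those of $Y$. Dueck, Edelmann, and Richards~\cite{DER} gave the lack of nonnormal analogs of such limit theorems as a reason to study Lancaster distributions. They found series for the distance covariance of several families, but did not derive those analogs.

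In this paper, we solve the problem for all vectors with independent and identically distributed (i.i.d.) coordinates. The main result, Theorem~\ref{thm:main}, has the form
$$
\Rc^2(X,Y)=\sqrt{\kappa_X\kappa_Y}\,\RV+\sqrt{(1-\kappa_X)(1-\kappa_Y)}\,\Sc^2+O\big(\min(p,q)^{-1/4}\big).
$$
Here $\RV$ is a normalized sum of squared Pearson correlations of Winsorized coordinates, $\Sc$ measures the dependence between the lengths of the centered vectors, and the weights $\kappa_X,\kappa_Y\in[0,1]$ depend only on the margins. The constant in the error is absolute. Thus the marginal laws may vary with the dimension in any way, the distances need not concentrate, and the joint law is unrestricted.

Consequently, we find the exact scope of the normal theory. For a fixed standardized marginal law, the term involving the lengths disappears if and only if
\begin{equation}\label{eq:tail}
\lim_{x\to\infty}x^3\,\Pb(|\xi|>x)=0 .
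\end{equation}
Under this condition we extend (\ref{eq:normal}), as a statement about ratios, to a class of distributions that contains the gamma, Poisson, and negative binomial families of \cite{DER}. Finite variance is not enough. With tails of order $x^{-\beta}$, $2<\beta<3$, the distance correlation can tend to $0$ when the Pearson correlation is close to $1$, and it can tend to $1$ when the Pearson correlation is $0$.

\section{Lancaster distributions and orthogonal expansions}

A pair $(\xi,\eta)$ has a \emph{Lancaster distribution} \cite{Lancaster} if the $L^2$ spaces of its margins have orthonormal bases $\{P_n\}$ and $\{Q_n\}$, with $P_0=Q_0=1$, such that
$$
\E P_j(\xi)Q_k(\eta)=\rho_j\delta_{j,k}.
$$
The expansions in \cite{DER} are those of square-integrable densities, for which $\sum\rho_n^2<\infty$. The \emph{maximal correlation} of any pair is $\varrho=\sup_{f,g}\Corr(f(\xi),g(\eta))$. For a Lancaster distribution, $\varrho=\sup_{n\ge1}|\rho_n|$.

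From now on, $X=(\xi_1,\ldots,\xi_p)$ has i.i.d.\ coordinates distributed as $\xi$, and $Y=(\eta_1,\ldots,\eta_q)$ has i.i.d.\ coordinates distributed as $\eta$. Both $\xi$ and $\eta$ are nonconstant and have finite means.

A square-integrable function $F$ of $(X,X')$ has the orthogonal Hoeffding decomposition $F=\sum_{I,J}F_{I,J}$. The component $F_{I,J}$ depends on $\xi_j$, $j\in I$, and $\xi'_k$, $k\in J$, and has mean zero in each of these variables. The projection $\Pi$ retains the components with $I$ and $J$ both nonempty. Suppose that $F-F^{jk}$ is the sum of an integrable function not involving $\xi_j$ and one not involving $\xi_k'$. Then $F$ and $F^{jk}$ have the same components with $j\in I$ and $k\in J$, so
\begin{equation}\label{eq:ES}
\sum_{j,k}\|F_{\{j\},\{k\}}\|_2^2\le\|\Pi F\|_2^2\le\sum_{j,k}\|F^{jk}\|_2^2 .
\end{equation}
The upper bound is the Efron--Stein inequality \cite{ES}, applied twice. The next lemma uses symmetry in the manner of Dembo, et al.~\cite{DKS}.

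\begin{lemma}\label{lem:tensor}
Suppose that the pairs $(\xi_k,\eta_k)$, $k\le\min(p,q)$, and the remaining coordinates are mutually independent, and let $\varrho_k$ be the maximal correlation of the $k$th pair. Let $F=\Pi F$ and $G=\Pi G$ be square-integrable functions of $(X,X')$ and $(Y,Y')$, each unchanged when the same permutation of coordinates is applied to its two arguments. Then
$$
|\E FG|\le\frac{\sum_k\varrho_k^2}{\sqrt{pq}}\,\|F\|_2\|G\|_2 .
$$
\end{lemma}

\begin{proof}
Put $\varrho_k=0$ for $k>\min(p,q)$ and $\varrho_I=\prod_{k\in I}\varrho_k$. Components with different indices are orthogonal, and the norm of a tensor product of conditional expectation operators is the product of their norms. Hence
\begin{align*}
|\E FG|&\le\sum_{I,J}\varrho_I\varrho_J\|F_{I,J}\|_2\|G_{I,J}\|_2\\
&\le\Big(\sum_{I,J}\varrho_I^2\|F_{I,J}\|_2^2\Big)^{1/2}\Big(\sum_{I,J}\varrho_J^2\|G_{I,J}\|_2^2\Big)^{1/2}.
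\end{align*}
For nonempty $I$ we have $\varrho_I^2\le|I|^{-1}\sum_{k\in I}\varrho_k^2$. By symmetry, the sum of $|I|^{-1}\|F_{I,J}\|_2^2$ over all $I\ni k$ and all $J$ does not depend on $k$, so it equals $\|F\|_2^2/p$. The same argument applies to $G$.
\end{proof}

We shall also need a lower bound for centered kernels.

\begin{lemma}\label{lem:mono}
Let $V$ be a real random variable with $\Pb(V>x_0)\le\frac12$. Let $u_t$ be nondecreasing functions and $\vartheta$ a measure with $\int\E u_t(V)^2\,\vartheta(\mathrm{d}t)<\infty$. Put $v_t=(u_t-u_t(x_0))_+$. Then
$$
\Big\|\int v_t(V)v_t(V')\,\vartheta(\mathrm{d}t)\Big\|_2\le2\,\Big\|\Pi\int u_t(V)u_t(V')\,\vartheta(\mathrm{d}t)\Big\|_2 .
$$
\end{lemma}

\begin{proof}
The squares of the two norms are the integrals of $(\E v_sv_t)^2$ and $\Cov(u_s,u_t)^2$ with respect to $\vartheta\otimes\vartheta$. Nondecreasing functions of $V$ have nonnegative covariance. Since $v_t$ and $u_t-v_t$ are nondecreasing, $\Cov(u_s,u_t)\ge\Cov(v_s,v_t)$. The same fact, conditionally on $V>x_0$, gives $\E v_s\,\E v_t\le\Pb(V>x_0)\,\E v_sv_t$. Thus $\Cov(v_s,v_t)\ge\frac12\E v_sv_t\ge0$.
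\end{proof}

\section{The linear and radial kernels}\label{sec:kernels}

In this section, we define two kernels and compare their sum with $A_X$. We assume that $p\ge3$. Here and in Section~\ref{sec:main}, $c$ and $C$ denote positive absolute constants whose values may change, and $0/0=0$.

\subsection{The linear kernel}

For $m\in\R$ and $b\ge0$, let $\zeta=\max\{-b,\min(\xi-m,b)\}$. We call $(m,b)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\E\zeta=0,\qquad p\,\E\zeta^2=b^2,\qquad p\,\Pb(|\xi-m|>b)\le1 .
\end{equation}
These are Huber's equations for location and scale \cite{Huber}; see also Hahn, et al.~\cite{HKW}.

An admissible pair always exists. Let $\phi_b(u)=u^2/b$ for $|u|<b$, and $\phi_b(u)=2|u|-b$ otherwise. The function $b/p+\E\phi_b(\xi-m)$ is continuous on $\R\times[0,\infty)$. It tends to infinity with $|m|+b$, because $\phi_b(u)\ge2\epsilon|u|-\epsilon^2b$ for $\epsilon=(2p)^{-1/2}$. At a minimum with $b>0$, differentiation gives the two equations in (\ref{eq:adm}), and the second implies the inequality. At a minimum with $b=0$, the equations are trivial and the right derivative in $b$ gives the inequality.

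Fix an admissible pair, and put $\sigma=b/\sqrt p$, $Z=(\zeta_1,\ldots,\zeta_p)$, and $N=\langle Z,Z'\rangle$. The \emph{linear kernel} is
$$
L_X=\frac{N}{\sqrt2\,b},\qquad\text{so that}\quad \Pi L_X=L_X,\quad \|L_X\|_2^2=\frac{\sigma^2}2 .
$$
Our estimates involve the two quantities
$$
\ell=\frac{p\,\E\zeta^4}{b^4},\qquad \tau=p\,\|M\|_2,
$$
where $M=\min(|\xi-m|,|\xi'-m|)$ if this minimum exceeds $b$, and $M=0$ otherwise. Since $M^2\le|\xi-m||\xi'-m|$, the number $\tau$ is finite.

Suppose that $b>0$, and let $a=\|Z\|^2-b^2$. From $|\zeta|\le b$ and independence we obtain $1/p\le\ell\le1$, $\E a^2\le\ell b^4$, and $\E a^3\le b^2\E a^2$. Therefore,
\begin{gather}
p\,\Pb(|\xi-m|>b)\le\ell,\qquad \Pb(\|Z\|^2<b^2/2)\le4\ell,\qquad \E\|Z\|^2a^2\le2\ell b^6,\label{eq:basic}\\
\E N^4\le3b^8/p^2+\ell^2b^8/p\le4\ell\sigma^2b^6.\label{eq:N4}
\end{gather}

\subsection{The radial kernel}

Let $\omega(\mathrm{d}t)=(2\sqrt\pi)^{-1}t^{-3/2}\dd t$ on $(0,\infty)$, so that $\sqrt z=\int(1-e^{-tz})\,\omega(\mathrm{d}t)$. For $z,y,y'\ge0$, define
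\begin{align}
k_z(y,y')&=\sqrt{z+y}+\sqrt{z+y'}-\sqrt{z+y+y'}-\sqrt z\nonumber\\
&=\frac14\int_0^y\!\int_0^{y'}\frac{\dd u\dd v}{(z+u+v)^{3/2}}
=\int e^{-tz}(1-e^{-ty})(1-e^{-ty'})\,\omega(\mathrm{d}t).\label{eq:k}
\end{align}
This function is nonnegative, symmetric and nondecreasing in $y,y'$, and nonincreasing in $z$. It satisfies
\begin{equation}\label{eq:kb}
k_z(y,y')\le\min\Big\{\sqrt y,\ \frac{y}{2\sqrt z},\ \frac{yy'}{4z^{3/2}},\ \frac{2yy'}{\sqrt{(z+y)(z+y')(z+y+y')}}\Big\}.
\end{equation}
For the last bound, write $k_z=y(d_2-d_1)/(d_1d_2)$ with $d_1=\sqrt{z+y}+\sqrt z$ and $d_2=\sqrt{z+y+y'}+\sqrt{z+y'}$, and note that $d_2-d_1\le2y'/\sqrt{z+y'}$.

For a nonnegative random variable $S$ with $\E\sqrt S<\infty$, the \emph{radial kernel} is
$$
B_S=-\Pi\sqrt{S+S'}=\Pi\,k_0(S,S').
$$
It is square-integrable by (\ref{eq:kb}). If $T$ is another such variable, then (\ref{eq:k}) gives
$$
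\E B_SB_T=\iint\Cov(e^{-sS},e^{-tT})^2\,\omega(\mathrm{d}s)\,\omega(\mathrm{d}t),
$$
and we define the \emph{radial correlation} by
$$
\Sc^2(S,T)=\frac{\E B_SB_T}{\|B_S\|_2\|B_T\|_2}.
$$
It lies in $[0,1]$, is unchanged by rescaling either variable, and vanishes if and only if $S$ and $T$ are independent. For the rest of the paper,
$$
S=\sum_{k=1}^p(\xi_k-m)^2 .
$$
In the proofs in this section we translate $\xi$ so that $m=0$.

\begin{proposition}\label{prop:size}
We have $c(b\ell+\tau)\le\|B_S\|_2+b/p\le C(b\ell+\tau)$.
\end{proposition}

\begin{proof}
We use (\ref{eq:ES}) with $F=k_0(S,S')$ and
$$
F^{jk}=k_{\Theta_{jk}}(\xi_j^2,\xi_k'^2),\qquad \Theta_{jk}=S+S'-\xi_j^2-\xi_k'^2 .
$$
Write $\Theta=\Theta_{11}$, and let $\mathrm{E}_\Theta$ denote expectation over $\Theta$ alone.

The first inequality in (\ref{eq:ES}) gives $\|B_S\|_2\ge p\,\|\Pi\,\mathrm{E}_\Theta k_\Theta(\xi^2,\xi'^2)\|_2$. By (\ref{eq:adm}) and $p\ge3$, we have $\Pb(\xi^2>2\sigma^2)\le\frac12$. Apply Lemma~\ref{lem:mono} with $V=\xi^2$, $x_0=2\sigma^2$, $u_t(x)=1-e^{-tx}$, and $\vartheta(\mathrm{d}t)=\E e^{-t\Theta}\,\omega(\mathrm{d}t)$. With $y=(\xi^2-2\sigma^2)_+$, we obtain
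$$
\|B_S\|_2\ge\frac p2\,\|\mathrm{E}_\Theta k_{\Theta+4\sigma^2}(y,y')\|_2\ge\frac p2\,\Pb(\Theta\le20b^2)\,\|k_{22b^2}(y,y')\|_2 .
$$
None of the $2p-2$ coordinates in $\Theta$ is altered by Winsorization with probability at least $(1-1/p)^{2p-2}\ge e^{-2}$. Markov's inequality for the Winsorized sum then shows that $\Pb(\Theta\le20b^2)\ge e^{-2}-\frac1{10}>0$.

If $M>0$, then $M>b$ and $y,y'\ge M^2/3$, so (\ref{eq:k}) gives $k_{22b^2}(y,y')\ge cM$. Hence $\|B_S\|_2\ge c\tau$. If $b>0$, put $y_0=(\zeta^2-2\sigma^2)_+\le\min(y,b^2)$. Then $k_{22b^2}(y,y')\ge cy_0y_0'/b^3$ and $\E y_0^2\ge\frac12\E\zeta^4-4\sigma^4$. Hence $\|B_S\|_2\ge c(b\ell/2-4b/p)$. This proves the lower bound.

For the upper bound, put $H=\sum\xi_k^4/S$. The second inequality in (\ref{eq:ES}) and the last bound in (\ref{eq:kb}) give
$$
\|B_S\|_2^2\le4\,\E\frac{HH'}{S+S'}.
$$
Now $H\le H_0+H_1$, where $H_0=\sum\zeta_k^4/S\le\|Z\|^2$ and $H_1=\sum\xi_k^2\one\{|\xi_k|>b\}\le S$. Therefore,
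$$
\frac{HH'}{S+S'}\le\frac{H_0H_0'}{\sqrt{SS'}}+H_0\one\{H_1'>0\}+H_0'\one\{H_1>0\}+\min(H_1,H_1').
$$
The last term has mean at most $\tau^2$, since the minimum is subadditive in each argument. The other terms vanish if $b=0$. If $b>0$, we split according to whether $\|Z\|^2\ge b^2/2$ and use (\ref{eq:basic}). This gives $\E(H_0/\sqrt S)\le Cb\ell$ and $\E H_0\le Cb^2\ell$, while $\Pb(H_1>0)\le\ell$. Thus $\|B_S\|_2^2\le C(b^2\ell^2+\tau^2)$. Finally, $b/p\le b\ell$.
\end{proof}

\subsection{The remainder and the cross terms}

Put $v_X^2=\|L_X\|_2^2+\|B_S\|_2^2$. This is positive, since $S$ is nonconstant when $b=0$.

\begin{proposition}\label{prop:rem}
We have $\|A_X-L_X-B_S\|_2\le Cp^{-1/4}v_X$.
\end{proposition}

\begin{proof}
Let $D=\sqrt{S+S'}$ and $G=D-\|X-X'\|$. Then $A_X-L_X-B_S=\Pi(G-L_X)$. Since $\|X-X'\|^2=D^2-2\langle X,X'\rangle$, we have
\begin{equation}\label{eq:G}
|G|\le\frac{2|\langle X,X'\rangle|}{D},\qquad
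0\le G-\frac{\langle X,X'\rangle}{D}=\frac{G^2}{2D}\le\frac{2\langle X,X'\rangle^2}{D^3}.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\|G-L_X\|_2^2\le C(\sigma^2\ell+\tau^2/p).
\end{equation}
This suffices, because $\sigma^2\ell=p^{-1/2}\sigma\cdot b\ell$, and each of $\sigma$, $b\ell$, $\tau$ is at most $Cv_X$ by Proposition~\ref{prop:size}.

Put $U=X-Z$, so that $\langle X,X'\rangle=\langle X,Z'\rangle+\langle Z,U'\rangle+\langle U,U'\rangle$. Let $M_k$ be the variable $M$ formed from $\xi_k$ and $\xi_k'$. Then $|U_kU_k'|/D\le M_k$, and so
\begin{equation}\label{eq:three}
\frac{|G|}2\le\frac{|\langle X,Z'\rangle|}{\|X\|}+\frac{|\langle Z,U'\rangle|}{\|U'\|}+\sum_kM_k .
\end{equation}
Since $\Pb(M>0)\le p^{-2}$,
$$
\E\Big(\sum_kM_k\Big)^2\le p\,\E M^2+p^2(\E M)^2\le(p+1)\,\E M^2\le2\tau^2/p .
$$
If $b=0$, then $Z=0$ and (\ref{eq:claim}) follows.

Let $b>0$ and $\Gamma=\{U=0,\ \|Z\|^2\ge b^2/2\}$. By (\ref{eq:basic}), $\Pb(\Gamma^c)\le5\ell$. For each fixed $x$ we have $\E\langle x,Z\rangle^2=\sigma^2\|x\|^2$. Conditioning on $X$ in the first term of (\ref{eq:three}), and on $X'$ in the second, we obtain
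$$
\E G^2\one_{\Gamma^c}\le C\big(\sigma^2\Pb(\Gamma^c)+\sigma^2\Pb(U'\ne0)+\tau^2/p\big)\le C(\sigma^2\ell+\tau^2/p).
$$
Similarly,
$$
\E L_X^2\one_{\Gamma^c}=\frac{\sigma^2}{2b^2}\,\E(b^2+a)\one_{\Gamma^c}
\le\frac{\sigma^2}{2}\Big(\Pb(\Gamma^c)+\sqrt{\ell\,\Pb(\Gamma^c)}\Big)\le C\sigma^2\ell .
$$
The same bounds hold for the corresponding event $\Gamma'$. On $\Gamma\cap\Gamma'$ we have $\langle X,X'\rangle=N$ and $D^2=2b^2+a+a'\ge b^2$. There, (\ref{eq:G}) gives
$$
|G-L_X|\le\frac{2N^2}{b^3}+|N|\,\Big|\frac1D-\frac1{\sqrt2\,b}\Big|\le\frac{2N^2+|N|\,|a+a'|}{b^3}.
$$
By (\ref{eq:N4}) and $\E N^2a^2=\sigma^2\E\|Z\|^2a^2\le2\ell\sigma^2b^6$, the right-hand side has mean square at most $C\sigma^2\ell$. This proves (\ref{eq:claim}).
\end{proof}

The next result shows that the linear kernel is almost orthogonal to every radial kernel.

\begin{proposition}\label{prop:cross}
Let $T\ge0$ be any random variable, jointly distributed with $X$, such that $\E\sqrt T<\infty$. Then
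$$
0\le\E L_XB_T\le Cp^{-1/2}(\log p)\,\|L_X\|_2\|B_T\|_2 .
$$
\end{proposition}

\begin{proof}
We may assume that $b>0$. Let $x_0$ be a median of $T$, let $v_t^\pm(x)$ be the positive and negative parts of $e^{-tx_0}-e^{-tx}$, and put $K^\pm(x,x')=\int v_t^\pm(x)v_t^\pm(x')\,\omega(\mathrm{d}t)$. We evaluate these kernels at $(T,T')$ unless other arguments are shown. Lemma~\ref{lem:mono}, applied to $T$ and to $-T$, gives $\|K^\pm\|_2\le2\|B_T\|_2$. Since $\E Z=0$,
$$
0\le\E NB_T=\int\big\|\E Z\big(v_t^+(T)-v_t^-(T)\big)\big\|^2\,\omega(\mathrm{d}t)\le2\,\E NK^++2\,\E NK^- .
$$

Consider $K=K^+$, and let $f(x)=\Pb(T\ge x)$. As $K$ is nonnegative and nondecreasing in both arguments, $K(x,x)f(x)\le\|K\|_2$. Also, $\Pb(f(T)\le u)\le u$ for every $u>0$. Put $\Delta=\{f(T)>p^{-3}\}$. By Bessel's inequality for the orthonormal variables $\zeta_k/\sigma$,
\begin{align*}
\E NK\one_{\Delta\cap\Delta'}&=\int\|\E Zv_t^+(T)\one_\Delta\|^2\,\omega(\mathrm{d}t)\\
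&\le\sigma^2\,\E K(T,T)\one_\Delta\le\sigma^2(1+3\log p)\,\|K\|_2 .
\end{align*}
The complement of $\Delta\cap\Delta'$ has probability at most $2p^{-3}$, and $\E N^4\le4p^3\sigma^8$ by (\ref{eq:N4}). By H\"older's inequality, this complement contributes at most $2\sigma^2\|K\|_2$ to $\E NK$.

The kernel $K^-$ is treated in the same way, with $f(x)=\Pb(T\le x)$. Hence $\E NB_T\le C\sigma^2(\log p)\|B_T\|_2$. Since $\|N\|_2=\sqrt p\,\sigma^2$, the result follows.
\end{proof}

\section{Distance correlation coefficients in high dimensions}\label{sec:main}

Choose an admissible pair for $\eta$ in dimension $q$. Let $\widetilde\zeta_1,\ldots,\widetilde\zeta_q$ be the resulting Winsorized coordinates, and let $T$ be the centered sum of squares that corresponds to $S$. Define
$$
\RV=\frac1{\sqrt{pq}}\sum_{j=1}^p\sum_{k=1}^q\Corr^2(\zeta_j,\widetilde\zeta_k),\qquad
\kappa_X=\frac{\sigma^2}{\sigma^2+2\|B_S\|_2^2},
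$$
and define $\kappa_Y$ likewise. Thus $\RV$ is Escoufier's coefficient \cite{Escoufier} for the Winsorized vectors. The principal result is as follows.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $p,q\ge3$, and let $X\in\R^p$ and $Y\in\R^q$ each have i.i.d.\ nonconstant coordinates with finite mean. Then, for every joint distribution of $X$ and $Y$,
\begin{equation}\label{eq:main}
\Big|\Rc^2(X,Y)-\sqrt{\kappa_X\kappa_Y}\,\RV-\sqrt{(1-\kappa_X)(1-\kappa_Y)}\,\Sc^2(S,T)\Big|\le\frac{C}{\min(p,q)^{1/4}} .
\end{equation}
The exponent $1/4$ cannot be increased.
\end{theorem}

\begin{proof}
Put $\delta=\min(p,q)^{-1/4}$. Substituting Proposition~\ref{prop:rem} into (\ref{eq:def}) and bounding the cross terms by Proposition~\ref{prop:cross}, we obtain
\begin{equation}\label{eq:cov}
\big|\V^2(X,Y)-\E L_XL_Y-\E B_SB_T\big|\le C\delta\,v_Xv_Y .
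\end{equation}
In the same way, $|\V^2(X,X)-v_X^2|\le C\delta v_X^2$, and likewise for $Y$. By the definitions,
$$
\frac{\E L_XL_Y}{v_Xv_Y}=\sqrt{\kappa_X\kappa_Y}\,\RV,\qquad
\frac{\E B_SB_T}{v_Xv_Y}=\sqrt{(1-\kappa_X)(1-\kappa_Y)}\,\Sc^2(S,T).
$$
The sum of these two numbers lies in $[0,1]$, as does $\Rc^2(X,Y)$. Division now gives (\ref{eq:main}) when $C\delta\le\frac12$. In the remaining cases it holds after enlarging $C$.

For the last assertion, take $p=q=n^2$, with $\Pb(\xi=1)=\Pb(\xi=-1)=1/(2n)$ and $\xi=0$ otherwise. The pair $(0,\sqrt n)$ is admissible, with $\zeta=\xi$, $\sigma^2=\ell=1/n$, and $\tau=0$. By Proposition~\ref{prop:size}, $\kappa_X\ge c$. Let $Y=X$ on the event $\Omega=\{S\ge n\}$. Off $\Omega$, obtain $Y$ by multiplying the coordinates of $X$ by new independent symmetric signs. Then $Y$ has the law of $X$, and $T=S$. Put
$$
w=\Pb(\Omega),\qquad \epsilon=\E(S/n-1)_+ .
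$$
Since $S$ is binomial with mean $n$ and variance $n-1$, we have $w\to\frac12$ and $\epsilon\sim(2\pi n)^{-1/2}$. Also $\Corr(\xi_j,\eta_k)=(w+\epsilon)\delta_{j,k}$. The approximation in (\ref{eq:main}) therefore equals
$$
\kappa_X(w+\epsilon)^2+1-\kappa_X .
$$

Here $\E N^4\le4$ by (\ref{eq:N4}), $|N|\le D^2/2$, and $\Pb(D^2<n)\le e^{-cn}$. By symmetry of the signs, $\Pi(N/D)=N/D$, and this kernel is orthogonal to $B_S$. So (\ref{eq:G}) gives $\|A_X-B_S-N/D\|_2=O(n^{-3/2})$, and the same holds for $Y$. Next,
$$
\E\Big(\frac{N^2}{D^2}\,\Big|\,S,S'\Big)=\frac{SS'}{p(S+S')}=\frac1{4p}\Big(S+S'-\frac{(S-S')^2}{S+S'}\Big).
$$
The last fraction is at most $2(\sqrt S-\sqrt{S'})^2$, which has bounded mean. Hence $\|N/D\|_2^2=1/(2n)+O(n^{-2})$, and
$$
\E\frac{\langle X,X'\rangle\langle Y,Y'\rangle}{D^2}=\E\frac{N^2}{D^2}\one_{\Omega\cap\Omega'}=\frac{w(w+\epsilon)}{2n}+O(n^{-2}).
$$
It follows that $\Rc^2(X,Y)=\kappa_Xw(w+\epsilon)+1-\kappa_X+O(1/n)$. The left-hand side of (\ref{eq:main}) is thus $\kappa_X\epsilon(w+\epsilon)+O(1/n)$, which is at least $cp^{-1/4}$ for large $n$.
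\end{proof}

\begin{remark}
Proposition~\ref{prop:size} determines which term dominates. For any sequence of marginal laws with $p\to\infty$, we have $\kappa_X\to1$ if and only if $\sqrt p\,(\ell+\tau/b)\to0$, and $\kappa_X\to0$ if and only if this quantity tends to infinity. For light tails, terms involving the lengths occur as corrections in Taylor expansions of kernels; see El Karoui~\cite{ElK}. In general they need not be small, and the uniformity of (\ref{eq:main}) comes from keeping $\sqrt{S+S'}$ unexpanded.
\end{remark}

\begin{remark}\label{rem:affine}
If the variances are finite, then the affinely invariant distance correlation \cite{DEGR} between invertible affine images of $X$ and $Y$ equals $\Rc(X,Y)$. Indeed, standardization recovers $X$ and $Y$ up to similarity transformations. Our results therefore apply to that coefficient for all such images.
\end{remark}

\section{Limit theorems for Lancaster distributions}\label{sec:lanc}

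In this section, $\xi$ and $\eta$ have mean $0$ and variance $1$, and $r=\Corr(\xi,\eta)$. We first reduce Theorem~\ref{thm:main} to a formula that involves only the bivariate law. Define
$$
h_p(x,x')=p\,k_{2p}(x^2,x'^2),\qquad \mathcal H_p(\xi,\eta)=\E h_p(\xi,\xi')\,h_p(\eta,\eta').
$$

\begin{proposition}\label{prop:fv}
Let $p=q$, and let the pairs $(\xi_k,\eta_k)$ be independent copies of $(\xi,\eta)$. Suppose that each margin either does not depend on $p$, or has fourth moment $O(p^\gamma)$ for some $\gamma<1$. Then $\V^2(X,X)\sim\frac12+\mathcal H_p(\xi,\xi)$ and
\begin{equation}\label{eq:fv}
\Rc^2(X,Y)=\frac{r^2+2\mathcal H_p(\xi,\eta)}{\sqrt{(1+2\mathcal H_p(\xi,\xi))(1+2\mathcal H_p(\eta,\eta))}}+o(1).
\end{equation}
If $\mathcal H_p(\xi,\xi)\to0$, then $\|A_X-\langle X,X'\rangle/\sqrt{2p}\|_2\to0$.
\end{proposition}

\begin{proof}
In both cases $\epsilon_p^2=\E\min(\xi^4/p,\xi^2)\to0$, which is Lindeberg's condition.

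We first identify $m$ and $b$. Since $\sigma^2\le\E\zeta(\xi-m)=\E\zeta\xi\le\sigma$, we have $\sigma\le1$. If $b^2\le p/3$, then (\ref{eq:adm}) gives $\E\min((\xi-m)^2,p/3)\le\frac13$, and hence $\E\min((\xi-\xi')^2,p/3)\le\frac43$. The latter expectation tends to $2$, so $b^2>p/3$ for large $p$. As $\Pb(|\xi|\le2)\ge\frac34$ and $\sigma\le1$, it follows that $m$ is bounded. Lindeberg's condition now gives $\|\zeta-(\xi-m)\|_2\to0$. Consequently $m\to0$, $\sigma\to1$, and
\begin{equation}\label{eq:lin}
\|L_X-\langle X,X'\rangle/\sqrt{2p}\|_2\to0 .
\end{equation}

Next, (\ref{eq:k}) implies that
$$
0\le p\,\frac{\partial}{\partial y}k_{2p}(y,y')\le p^{-1/2}\min(y',p).
$$
At $y'=\xi'^2$ the right-hand side has $L^2$ norm at most $\epsilon_p$. Write $h=h_p(\xi,\xi')$. Integrating the last inequality in $y$ and using symmetry, we obtain
\begin{equation}\label{eq:hsmall}
\|h-\Pi h\|_2\to0,\qquad \|h-h_p(\xi-m,\xi'-m)\|_2\to0,\qquad \|h\one\{|\xi|\le x\}\|_2\to0
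\end{equation}
for each fixed $x$.

Put $y_j=(\xi_j-m)^2$ and $\Theta=S+S'-y_1-y_1'$. By (\ref{eq:ES}),
$$
\Big\|B_S-\sum_{j,k}\Pi k_{2p}(y_j,y_k')\Big\|_2\le p\,\|k_\Theta(y_1,y_1')-k_{2p}(y_1,y_1')\|_2 .
$$
The variable $\Theta$ is independent of $(y_1,y_1')$, and $\Theta/(2p)\to1$ in probability by Lindeberg's condition. On $\{\Theta\ge p\}$, (\ref{eq:k}) gives $|k_\Theta-k_{2p}|\le|(2p/\Theta)^{3/2}-1|\,k_{2p}$. By bounded convergence, this event contributes $o(1+\|h\|_2)$.

On $\{\Theta<p\}$, the difference is at most $\sqrt{y_1}$, so it suffices to show that $p^2\Pb(\Theta<p)\to0$. A sum of independent nonnegative variables $w_i$ falls below its mean by $t$ or more with probability at most $\exp(-t^2/(2\sum\E w_i^2))$; see \cite{Maurer}. Under the fourth moment assumption, this bounds $\Pb(\Theta<p)$ by the exponential of a negative multiple of $p^{1-\gamma}$. For a fixed law, we apply it after truncating the $y_j$ at a large constant and obtain exponential decay in $p$.

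Together with (\ref{eq:hsmall}), this proves that
$$
\Big\|B_S-\frac1p\sum_{j,k}\Pi h_p(\xi_j,\xi_k')\Big\|_2=o(1+\|h\|_2).
$$
The same holds for $B_T$. Terms with different indices $(j,k)$ are orthogonal, both within and between the two sums. The assertions now follow from (\ref{eq:cov}), (\ref{eq:lin}), (\ref{eq:hsmall}), and Proposition~\ref{prop:rem}.
\end{proof}

\begin{theorem}\label{thm:lanc}
Let $p=q$, and let the pairs $(\xi_k,\eta_k)$ be independent copies of a fixed pair $(\xi,\eta)$.

{\rm(i)} We have $\V^2(X,X)\to\frac12$ if and only if $\mathcal H_p(\xi,\xi)\to0$, and this holds if and only if $\xi$ satisfies {\rm(\ref{eq:tail})}.

{\rm(ii)} If $(\xi,\eta)$ has a Lancaster distribution with $\rho_n\to0$, then
\begin{equation}\label{eq:lanc}
\Rc^2(X,Y)=\frac{r^2}{\sqrt{(1+2\mathcal H_p(\xi,\xi))(1+2\mathcal H_p(\eta,\eta))}}+o(1).
\end{equation}
In this case, for $r\ne0$, we have $\Rc(X,Y)\to|r|$ if and only if both margins satisfy {\rm(\ref{eq:tail})}. If $x^3\Pb(|\xi|>x)\to\infty$, then $\Rc(X,Y)\to0$.
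\end{theorem}

\begin{proof}
Put $s=\sqrt{2p}$, $\bar F(x)=\Pb(|\xi|>x)$, and $g(u)=\min(u^4,|u|)$. Then
\begin{equation}\label{eq:scale}
h_p(x,x')=\frac{s^3}{2}\,k_1\Big(\frac{x^2}{s^2},\frac{x'^2}{s^2}\Big),\qquad k_1(u^2,v^2)^2\le g(u)g(v),
\end{equation}
where the inequality follows from the first three bounds in (\ref{eq:kb}). Hence
$$
k_1(1,1)\,s^3\bar F(s)\le2\sqrt{\mathcal H_p(\xi,\xi)}\le s^3\,\E g(\xi/s)=\frac4s\int_0^sx^3\bar F(x)\dd x+s^2\int_s^\infty\bar F(x)\dd x .
$$
Since $\bar F$ is monotone, this proves (i) by Proposition~\ref{prop:fv}. It also shows that $\mathcal H_p(\xi,\xi)\to\infty$ if $x^3\bar F(x)\to\infty$.

For (ii), we expand in the Lancaster bases, as is done for the distance covariance in \cite[Theorem 4.1]{DER}:
$$
\mathcal H_p(\xi,\eta)=\sum_{j,k\ge0}\rho_j\rho_k\,a_{jk}b_{jk}.
$$
Here $a_{jk}=\E hP_j(\xi)P_k(\xi')$ with $h=h_p(\xi,\xi')$, and $b_{jk}$ is formed likewise from $\widetilde h=h_p(\eta,\eta')$. By Parseval's identity, the terms with $\max(j,k)>n$ contribute at most $\sup_{i>n}|\rho_i|\,\|h\|_2\|\widetilde h\|_2$ in absolute value. For fixed $j,k$ and any $x$,
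$$
|a_{jk}|\le\|h\one\{|\xi|\le x\}\|_2+\|h\|_2\,\|P_j(\xi)\one\{|\xi|>x\}\|_2 ,
$$
so $a_{jk}=o(1+\|h\|_2)$ by (\ref{eq:hsmall}). Therefore $\mathcal H_p(\xi,\eta)=o((1+\|h\|_2)(1+\|\widetilde h\|_2))$, and (\ref{eq:fv}) reduces to (\ref{eq:lanc}). The remaining statements follow from the first part of the proof.
\end{proof}

We next extend (\ref{eq:normal}) itself. That result allows arbitrarily weak dependence, so an additive error bound is not sufficient. Write $\tr\Lambda=\sum_{j,k}\Cov^2(\xi_j,\eta_k)$.

\begin{theorem}\label{thm:ratio}
Fix marginal laws that satisfy {\rm(\ref{eq:tail})}. There are numbers $\delta_{p,q}$, tending to $0$ as $\min(p,q)\to\infty$, such that for every joint distribution of $X$ and $Y$,
\begin{equation}\label{eq:add}
\Big|2\V^2(X,Y)-\frac{\tr\Lambda}{\sqrt{pq}}\Big|+\Big|\Rc^2(X,Y)-\frac{\tr\Lambda}{\sqrt{pq}}\Big|\le\delta_{p,q}.
\end{equation}
For the joint distributions of Lemma~\ref{lem:tensor}, the bound improves to $\delta_{p,q}\sum_k\varrho_k^2/\sqrt{pq}$. In particular, if these distributions satisfy $0<\sum_k\varrho_k^2=O(\tr\Lambda)$, then
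\begin{equation}\label{eq:ratio}
\frac{\sqrt{pq}\,\V^2(X,Y)}{\tr\Lambda}\to\frac12,\qquad\frac{\sqrt{pq}\,\Rc^2(X,Y)}{\tr\Lambda}\to1 .
\end{equation}
\end{theorem}

\begin{proof}
Let $F_0=\langle X,X'\rangle/\sqrt p$ and $G_0=\langle Y,Y'\rangle/\sqrt q$. These kernels have norm $1$, and $\E F_0G_0=\tr\Lambda/\sqrt{pq}$. Let $(F,G)$ be either $(\sqrt2A_X,\sqrt2A_Y)$ or $(A_X/\|A_X\|_2,A_Y/\|A_Y\|_2)$. By Proposition~\ref{prop:fv} and Theorem~\ref{thm:lanc}(i), the norms $\|F-F_0\|_2$ and $\|G-G_0\|_2$ tend to $0$. They depend only on the margins. Now apply the Cauchy--Schwarz inequality, or Lemma~\ref{lem:tensor}, to the two terms on the right of
$$
\E FG-\E F_0G_0=\E(F-F_0)G+\E F_0(G-G_0).
$$
Dividing the improved bound by $\tr\Lambda/\sqrt{pq}$ gives (\ref{eq:ratio}).
\end{proof}

\section{Examples}

In this section, we evaluate the limits for several families. The pairs $(\xi_k,\eta_k)$ are independent, $p=q$, and the margins are standardized whenever their variances are finite.

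\subsection{The normal, gamma, Poisson, and negative binomial distributions}

As recalled in \cite[Section 3]{DER}, the bivariate normal, Poisson, and negative binomial distributions have Lancaster sequences $\lambda^n$. The gamma distribution with shapes $\alpha_1\ge\alpha_2$ has the sequence $[(\alpha_2)_n/(\alpha_1)_n]^{1/2}\lambda^n$.

\begin{proposition}
Fix one of these four families and its marginal parameters. Let the $k$th pair belong to it and have Pearson correlation $r_k$, where the $r_k$ may depend on $p$ and are not all zero. Then
$$
\Rc^2(X,Y)\le\frac1p\sum_{k=1}^pr_k^2
$$
for every $p$. The ratio of the two sides tends to $1$ as $p\to\infty$, uniformly in the $r_k$.
\end{proposition}

\begin{proof}
In each family, $|\rho_n|$ is nonincreasing and $P_1,Q_1$ have degree one, so $\varrho_k=|r_k|$. The inequality is Lemma~\ref{lem:tensor} with $F=A_X$ and $G=A_Y$. All moments are finite, so the limit follows from Theorem~\ref{thm:ratio}.
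\end{proof}

In the normal case, the inequality for $p=1$ is due to Sz\'ekely, et al.~\cite{SRB}. On passing to canonical variates, as in Remark~\ref{rem:affine}, Theorem~\ref{thm:ratio} recovers (\ref{eq:normal}).

\subsection{The gamma distribution with small shape parameter}

The computations in \cite[Figure 1]{DER} show that, for $p=1$, the distance correlation of the Kibble--Moran gamma distribution stays close to that of the normal distribution even for shape $0.1$. In high dimensions, a different limit appears when the shape has order $p^{-1/2}$.

\begin{proposition}
Let the pairs have the Kibble--Moran distribution with correlation $\lambda$ and shape $\alpha$, where $\alpha\sqrt p\to\theta\in(0,\infty)$. Then
$$
\Rc^2(X,Y)\to\lambda^2\,\frac{16\theta^2+(2+\lambda)^2}{16\theta^2+9}.
$$
\end{proposition}

\begin{proof}
Before standardization, the moment generating function is $[(1-s)(1-t)-\lambda st]^{-\alpha}$. Its cumulants give
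$$
\E\xi^2\eta^2=1+2\lambda^2+\frac{4\lambda+2\lambda^2}{\alpha},\qquad \E\xi^4=3+\frac6\alpha,\qquad \E\xi^8=O(\alpha^{-3}).
$$
Thus Proposition~\ref{prop:fv} applies. By (\ref{eq:k}),
$$
|k_z(y,y')-yy'/(4z^{3/2})|\le yy'(y+y')z^{-5/2},
$$
so $\|h_p(\xi,\xi')-\xi^2\xi'^2/\sqrt{128p}\|_2=O(p^{-3/2}\alpha^{-2})\to0$. Therefore,
$$
\mathcal H_p(\xi,\eta)\to\frac{(4\lambda+2\lambda^2)^2}{128\theta^2},\qquad \mathcal H_p(\xi,\xi)\to\frac{36}{128\theta^2}.
$$
Substitution into (\ref{eq:fv}) gives the result.
\end{proof}

\subsection{Distributions with regularly varying tails}

Let the pairs be copies of a fixed pair $(\xi,\eta)$, and let $\bar F(x)=\Pb(|\xi|>x)$ be regularly varying with index $-\beta$. Suppose that the measures
$$
\nu_x=\Pb\big((|\xi|,|\eta|)/x\in\cdot\,\big)\big/\bar F(x)
$$
converge vaguely on $[0,\infty]^2\setminus\{0\}$ to a measure $\nu$ on $[0,\infty)^2\setminus\{0\}$ with $\nu\{u_2>0\}>0$. For $2<\beta\le3$ and $i,j\in\{1,2\}$, put
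$$
I_{ij}=\iint k_1(u_i^2,v_i^2)\,k_1(u_j^2,v_j^2)\,\nu(\mathrm{d}u)\,\nu(\mathrm{d}v).
$$
For $1<\beta<2$, let $(S_\infty,T_\infty)$ be the sum of $(u_1^2,u_2^2)$ over the points of a Poisson process with intensity $\nu$. This is a positive stable vector of index $\beta/2$.

\begin{proposition}\label{prop:rv}
{\rm(i)} If $1<\beta<2$, then $\Rc(X,Y)\to\Sc(S_\infty,T_\infty)$.

{\rm(ii)} If $2<\beta<3$, then $\Rc^2(X,Y)\to I_{12}/\sqrt{I_{11}I_{22}}$.

{\rm(iii)} If $x^3\bar F(x)\to\theta\in(0,\infty)$, then $I_{11}=10-3\pi$ and
$$
\Rc^2(X,Y)\to\frac{2r^2+\theta^2I_{12}}{\sqrt{(2+\theta^2I_{11})(2+\theta^2I_{22})}} .
$$
\end{proposition}

\begin{proof}
(i) Choose $a_p$ with $p\bar F(a_p)\to1$, so that $\sqrt p=o(a_p)$. By (\ref{eq:adm}), $\Pb(|\xi-\xi'|>2b)\le2/p$, and hence $b\to\infty$. Since $\E\zeta$ is monotone in $m$, dominated convergence gives $m\to\E\xi$. Also $\sigma^2\le\E\zeta\xi\le b\,\E|\xi|$, so $\sigma\le\sqrt p\,\E|\xi|=o(a_p)$.

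By the stable limit theorem \cite[Chapter 7]{Resnick}, $(S,T)/a_p^2$ converges in distribution to $(S_\infty,T_\infty)$. Truncation at $a_p$ and Karamata's theorem show that $\sqrt S/a_p$ and $\sqrt T/a_p$ are bounded in $L^\gamma$ for $1<\gamma<\beta$. Since $k_0(S,S')^2\le\sqrt{SS'}$, uniform integrability gives $a_p^{-2}\E B_SB_T\to\E B_{S_\infty}B_{T_\infty}$, and likewise for the squared norms. Hence $\kappa_X,\kappa_Y\to0$, and Theorem~\ref{thm:main} gives (i).

(ii), (iii) By (\ref{eq:scale}), $\mathcal H_p(\xi,\eta)$ equals $(s^3\bar F(s)/2)^2$ times the integral defining $I_{12}$, with $\nu_s$ in place of $\nu$. The integrand is continuous and at most $g(\|u\|)g(\|v\|)$. Since $1<\beta<4$, Karamata's theorem shows that
$$
\lim_{\epsilon\to0}\,\limsup_{s\to\infty}\int_{\|u\|\notin[\epsilon,1/\epsilon]}g(\|u\|)\,\nu_s(\mathrm{d}u)=0 .
$$
The integral therefore tends to $I_{12}$. The same holds for $I_{11}$ and $I_{22}$, and both limits follow from (\ref{eq:fv}).

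Finally, for $\beta=3$,
$$
\int(1-e^{-su_1^2})(1-e^{-tu_1^2})\,\nu(\mathrm{d}u)=2\sqrt\pi\,\big[(s+t)^{3/2}-s^{3/2}-t^{3/2}\big].
$$
Using the last expression in (\ref{eq:k}) and substituting $w=s/(s+t)$, we obtain
$$
I_{11}=\int_0^1\frac{\big[1-w^{3/2}-(1-w)^{3/2}\big]^2}{[w(1-w)]^{3/2}}\dd w .
$$
Expanding the square and continuing the beta integrals analytically in the exponent of $w(1-w)$ gives
$$
I_{11}=\mathrm{B}(-\tfrac12,-\tfrac12)+2\,\mathrm{B}(\tfrac52,-\tfrac12)-4\,\mathrm{B}(1,-\tfrac12)+2=0-3\pi+8+2,
$$
as claimed.
\end{proof}

For example, take Student margins with $\beta$ degrees of freedom, joined by a normal copula with parameter $\rho\in(0,1)$. This is a Lancaster distribution with sequence $\rho^n$. For $\beta=3$ the standardized margin has $\theta=4/(3\pi)$. By Theorem~\ref{thm:lanc} and the value of $I_{11}$,
$$
\lim_{p\to\infty}\Rc^2(X,Y)=
\begin{cases}
r^2,&\beta>3,\\[2pt]
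9\pi^2r^2/(9\pi^2-24\pi+80),&\beta=3,\\[2pt]
0,&2<\beta<3 .
\end{cases}
$$
The last limit holds however close $r$ is to $1$. On the other hand, let $2<\beta<3$ and obtain $\eta$ by multiplying $\xi$ by an independent symmetric sign. Then $r=0$, while $I_{12}=I_{11}=I_{22}$, so $\Rc(X,Y)\to1$ by Proposition~\ref{prop:rv}.

\section{Summary and conclusions}

For vectors with i.i.d.\ coordinates, the population distance correlation in high dimensions is determined by linear correlation and by the dependence between the lengths of the vectors. This holds uniformly over all marginal laws with finite mean and all joint laws, with the sharp error rate $\min(p,q)^{-1/4}$. It yields nonnormal analogs of (\ref{eq:normal}), of the kind sought in \cite{DER}, and identifies $x^{-3}$ as the tail order at which the normal theory stops being valid.

We have not tried to optimize the absolute constants. Our results also concern only the population coefficient. For heavy tails with finite variance, the radial term is produced by rare large coordinates, and we have not determined how large a sample must be for the empirical coefficient to reflect it.

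\end{document}
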